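# A Computational Threshold for Locally Stationary Varying-Coefficient Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying-coefficient additive model $\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k)$ allows a regression on locally stationary covariates to be estimated at univariate rates. The theory of Hu, Huang and You assumes that the covariate density is bounded below at every time. We ask how far this can be relaxed. We keep the density bounded above and replace the lower bound by a stability inequality with exponent $\gamma\in(0,1]$; their assumption gives $\gamma=1$. For smooth, nondegenerate components, geometrically mixing covariates and independent sub-Gaussian errors, least squares converges at a polynomial rate for every $\gamma$. For $p\ge2$ and large enough class constants, we prove that a polynomial-time estimator with a uniform polynomial rate exists if and only if $\gamma\ge1/2$, unless NP = RP. Below the threshold, identifying a pure additive term is also hard when $p\ge3$. The obstruction comes from nonstationarity: if the covariate density does not change with time, a polynomial rate is attainable in polynomial time for every $\gamma$.

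## 1. Introduction

A locally stationary time series has a law that drifts slowly in the rescaled time $u=t/T$. Vogt [16] developed nonparametric regression for such covariates, including an additive model with bivariate components. For functional data, Zhang and Wang [18] proposed factoring each component into a function of time and a function of the covariate. Hu, Huang and You [7] carried this varying-coefficient additive model to locally stationary series. They gave a three-step spline estimator with the univariate rates of Stone [13], and a penalized method for identifying pure additive and pure varying-coefficient terms. Longitudinal covariates and robust losses were studied later [8, 19].

The model is bilinear, so least squares is nonconvex and needs a starting point. In [7] this comes from additive fits on short time segments. The step relies on their Assumption (A2), under which the covariate density is bounded below on the whole cube at every time. However, a drifting covariate need not cover its range at all times, and the product structure can identify the components even when it does not.

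Weaker coverage conditions appear in transfer learning [5] and in bilinear extrapolation, where Simchowitz, Gupta and Zhang [12] obtain statistical guarantees for empirical risk minimization. For nonlinear inverse problems, de Hoop, Qiu and Scherzer [2] prove local convergence of a gradient iteration under Hölder stability with exponent above $1/2$. Wang [17] obtains global polynomial-time estimators for certain PDE models. In the other direction, low-rank completion and weighted low-rank approximation are hard in the worst case [4, 6, 11], and ill-conditioned designs create a computational gap in sparse regression [20]. To our knowledge, these works give no lower bound that matches a stability exponent, and no algorithm at exponent $1/2$ with an arbitrary stability constant.

We observe
$$Y_{t,T}=m(t/T,\mathbf X_{t,T})+\sigma(t/T,\mathbf X_{t,T})\varepsilon_t,\qquad t=1,\dots,T,$$
where $\mathbf X_{t,T}\in[0,1]^p$ and
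$$m(u,\mathbf x)=m_\theta(u,\mathbf x)=\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k).$$
The $2p+1$ components of $\theta$ lie in a ball $\mathcal H(L)$ of functions with $s\ge1$ bounded derivatives. Let $\mathcal M=\{m_{\theta'}:\theta'\in\mathcal H(L)^{2p+1}\}$. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm, $f_u$ for the covariate density at time $u$, and $\|g\|_f^2=\iint g^2(u,\mathbf x)f_u(\mathbf x)\,d\mathbf x\,du$. We let $f_u$ vanish, and assume instead that
$$\|m'-m\|\le\Lambda\|m'-m\|_f^{\gamma}\qquad\text{for all }m'\in\mathcal M.\tag{S$_\gamma$}$$
This is a transfer-exponent condition in the sense of [5]. The bound $f_u\ge c_f$ of [7] implies (S$_1$) with $\Lambda=c_f^{-1/2}$.

Put $\epsilon_T=T^{-s/(2s+1)}$. Under the assumptions in the Appendix, least squares estimates every component with error $O(\epsilon_T^\gamma)$. We show that for $\gamma\ge1/2$ the same bound is attained in polynomial time, whatever the value of $\Lambda$. For $\gamma<1/2$, $p\ge2$ and large enough $L$ and $\Lambda$, no polynomial-time estimator has any uniform polynomial rate unless NP = RP. This holds even on a subclass where least squares comes within an arbitrarily small power of the rate $\epsilon_T$. For $p\ge3$ the same barrier applies to model identification. It disappears when $f_u$ does not depend on $u$.

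Our upper bounds assume a common smoothness $s$ and sub-Gaussian errors independent of the covariates, which is more than [7] asks. We do not claim that $\epsilon_T^\gamma$ is minimax for $\gamma<1$. The nonstationary case with $p=1$ and $\gamma<1/2$ is left open.

Section 2 describes the estimator, Section 3 the identification rule, and Section 4 the model of computation. Section 5 states the results, and Section 6 constructs the hard examples. Assumptions and proofs are in the Appendix.

## 2. Model Estimation

We normalize by $\|\alpha_k\|=1$ and $\int\beta_k=0$ for $k\ge1$. This centering replaces the convention $\beta_k(0)=0$ of [7]; the lower bounds hold under either. Centering, rescaling and changing the signs of the pairs $(\alpha_k',\beta_k')$ gives $2^p$ *normalized versions* of any $\theta'$. If $\alpha_k'=0$, we use the pair $(\pm1,0)$. Let $\|\theta\|^2$ be the sum of the squared norms of the components. Let $\operatorname{err}(\theta')$ be the distance from $\theta$ to the nearest normalized version of $\theta'$.

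Let $\mathcal S$ be the set of splines of degree $s$ on $[0,1]$, with uniform knots $T^{-1}\mathbb Z$, whose B-spline coefficients have $j$th differences bounded by $LT^{-j}$ for $0\le j\le s$. Then $\Theta=\mathcal S^{2p+1}$ is a polytope. Let $V$ be the space of piecewise polynomials of degree less than $s$ on
$$N=\lceil T^{1/(4s+2)}\rceil$$
equal cells of $[0,1]$. We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the empirical inner product and norm over the points $(t/T,\mathbf X_{t,T})$.

For a parameter increment $\Delta$ with components $(a_0,a_k,b_k)$, put $Q(\Delta)=\sum_{k\ge1}a_k(u)b_k(x_k)$. Given a center $\bar\theta$, the linearization
$$\ell(\theta')=m_{\theta'}-Q(\theta'-\bar\theta)$$
is affine in $\theta'$.

The estimator grows a tree. Each node is a pair $(\bar\theta,\rho)$, representing the guess that $\theta$ is within $\rho$ of $\bar\theta$. The root is $(0,(2p+1)L)$. Fix a large integer $D$. At each node we take three steps.

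**Step I: Linearized spline fit.** Compute
$$\tilde\theta=\operatorname*{argmin}_{\theta'\in\Theta}\ \|Y-\ell(\theta')\|_T^2+\rho^2\|\theta'-\bar\theta\|^2 .$$

**Step II: Directions from the residuals.** For each $k\ge1$, consider the bilinear form
$$G_k(a,b)=\langle Y-\ell(\tilde\theta),\,a(u)b(x_k)\rangle_T,\qquad a,b\in V.$$
Take its $D$ leading left singular functions with respect to the $L_2$ norm. Regard them as unit increments of the component $\alpha_k$. Let $\Psi$ consist of these $pD$ directions and, if $\tilde\theta\neq\bar\theta$, the unit vector along $\tilde\theta-\bar\theta$.

**Step III: Branching.** If $\rho^2<D\epsilon_T$, the node is a leaf. Otherwise its children have radius $(1-\frac1{4D^2})\rho$. Their centers are the projections onto $\Theta$ of the points $\bar\theta\pm(\rho/D)\psi$, $\psi\in\Psi$, and of the $2^p$ normalized versions of $\tilde\theta$.

The estimator $\hat\theta$ is the fit $\tilde\theta$ that minimizes $\|Y-m_{\tilde\theta}\|_T$ over all nodes.

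**Remark 1.** Step I is a Levenberg–Marquardt step. Linearizing at distance $\rho$ costs $O(\rho^2)$, which (S$_\gamma$) converts to a distance $O(\Lambda\rho^{2\gamma})$. At $\gamma=1/2$ this gives no contraction for large $\Lambda$. We show that whenever the step fails to contract, the unknown error is correlated with one of the boundedly many directions in $\Psi$. Searching a few dominant directions of a dense matrix is an idea familiar from Frieze and Kannan [3].

## 3. Model Identification

Term $k$ is a pure additive term if $\alpha_k$ is constant, and a pure varying-coefficient term if $\beta_k$ is affine. Let $\omega_k$ be the $L_2$ distance from $\alpha_k$ to the constants. Let $\omega_k'$ be the distance from $\beta_k$ to the affine functions.

Given a separation level $\lambda_T$, compute these distances for a normalized estimate. Declare term $k$ additive if $\hat\omega_k\le\lambda_T/2$, and varying-coefficient if $\hat\omega_k'\le\lambda_T/2$.

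## 4. Implementation Issues

A procedure is *polynomial-time* if it is a randomized algorithm that reads the sample to finite precision and stops after $T^{O(1)}$ steps. Estimators return piecewise polynomials with rational knots and coefficients. The constants $p,s,L,\Lambda,\gamma$ are fixed.

Step I and the projections are convex quadratic programs, which are solvable in polynomial time [10]. Each node has at most $2(pD+1)+2^p$ children, and the depth is $O(D^2\log T)$. Hence the tree has $T^{O(D^2\log D)}$ nodes. Rounding is treated in the proof of Theorem 1. The exponent is large: the estimator serves to locate the threshold and is not proposed for routine use.

## 5. Asymptotic Results

Let $\mathcal P_T(\gamma)$ be the class of models satisfying (S$_\gamma$) and Assumptions (B1)–(B5) of the Appendix. "With high probability" means with probability tending to one, uniformly over the class under discussion.

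### 5.1. Asymptotic results of estimation

**Proposition 1.** *Let $0<\gamma\le1$, and let $\hat\theta^{LS}$ minimize $\|Y-m_{\theta'}\|_T$ over $\Theta$. On $\mathcal P_T(\gamma)$, with high probability,*
$$\|m_{\hat\theta^{LS}}-m\|_f\le C\epsilon_T,\qquad \operatorname{err}(\hat\theta^{LS})\le C\|m_{\hat\theta^{LS}}-m\|\le C'\epsilon_T^\gamma .$$

The first theorem attains this bound efficiently.

**Theorem 1.** *Let $p\ge1$ and $1/2\le\gamma\le1$. If $D$ is a sufficiently large constant, the estimator of Section 2 is polynomial-time, and $\operatorname{err}(\hat\theta)\le C\epsilon_T^\gamma$ with high probability on $\mathcal P_T(\gamma)$.*

**Remark 2.** At $\gamma=1$ this is the univariate rate, with no lower bound on the density. The time average of $\alpha_k$ may also vanish. In that case the initial estimator of [7], which targets this average times $\beta_k$, has a zero target.

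For $\kappa>0$, let $\mathcal P_T(\gamma,\kappa)$ consist of the models in $\mathcal P_T(\gamma)$ with independent observations, standard normal errors, $\sigma=1$, and
$$\|m'-m\|\le T^\kappa\|m'-m\|_f\qquad\text{for all }m'\in\mathcal M.\tag{1}$$
By Proposition 1, least squares has error $O(T^\kappa\epsilon_T)$ on this subclass.

**Theorem 2.** *Let $p\ge2$, $L\ge L_0(p,s)$ and $\Lambda\ge\Lambda_0(p,s,L)$. Let $0<\gamma<1/2$ and $\kappa>0$. Suppose that a polynomial-time estimator of $\alpha_1$, or of $\beta_1$, has $L_2$ error at most $T^{-\kappa}$ up to sign, with probability at least $2/3$, throughout $\mathcal P_T(\gamma,\kappa)$ for all large $T$. Then NP = RP.*

**Remark 3.** The proof allows the estimator to know the design and the exact values of $m$ on its support. The difficulty lies in separating the factors.

The next theorem shows that Theorem 2 needs a design that changes with time.

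**Theorem 3.** *Let $p\ge1$ and $0<\gamma\le1$. On the subclass of $\mathcal P_T(\gamma)$ where $f_u$ does not depend on $u$, a polynomial-time estimator has $\operatorname{err}\le CT^{-\gamma/(4s+2)}$ with high probability.*

### 5.2. Asymptotic results of model identification

**Theorem 4.**

*(i) Let $1/2\le\gamma\le1$ and $\epsilon_T^\gamma/\lambda_T\to0$. Consider the models in $\mathcal P_T(\gamma)$ for which every nonzero $\omega_k$ and $\omega_k'$ is at least $\lambda_T$. The rule of Section 3, applied to $\hat\theta$, classifies all terms correctly with high probability.*

*(ii) Let $p\ge3$, let $L,\Lambda,\gamma$ be as in Theorem 2, and let $0<\kappa<s/(4s+2)$. On $\mathcal P_T(\gamma,\kappa)$, the rule applied to $\hat\theta^{LS}$ with $\lambda_T=T^{-\kappa}$ distinguishes $\omega_3=0$ from $\omega_3\ge T^{-\kappa}$ with high probability. Unless NP = RP, no polynomial-time test has both error probabilities at most $1/3$ for all large $T$.*

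## 6. Examples

Both examples start from a circuit of AND and NOT gates that has exactly one satisfying input.

### 6.1. A system of equations

We use unknowns $b_{ki}$, for $k=1,2$ and $0\le i<K$, with $b_{10}=b_{20}=1$. There are $n$ equations, each of the form
$$\lambda_{j1}\frac{b_{1,l_{j1}}}{b_{1,i_{j1}}}+\lambda_{j2}\frac{b_{2,l_{j2}}}{b_{2,i_{j2}}}=c_j.\tag{2}$$
In the following list, a missing numerator or denominator has index $0$.

- For every index $i$, impose $b_{1i}-b_{2i}=0$ and $1/b_{1i}-1/b_{2i}=0$.
- Give a *bit index* $i$ to every wire, and one more to every AND gate. Impose $b_{1i}+2/b_{2i}=3$. Thus $b_{1i}=1+z_i$ with $z_i\in\{0,1\}$.
- For a NOT gate on wires $i,i'$, impose $b_{1i}+b_{2i'}=3$. For the output wire $i$, impose $b_{1i}+1=3$.
- For an AND gate with inputs $i,i'$, output $o$ and extra bit $o'$, take two new indices $g,g'$ and impose
$$\frac{b_{1i}}{b_{1g}}+\frac{b_{2i'}}{b_{2g}}=1,\qquad \frac{2b_{1o}}{b_{1g'}}+\frac{b_{2o'}}{b_{2g'}}=1,\qquad b_{1g'}-b_{2g}=1.$$

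The last three equations say that $z_i+z_{i'}=2z_o+z_{o'}$. This forces $z_o=z_iz_{i'}$ and determines $z_{o'}$. The system therefore has a unique solution $b_{1i}=b_{2i}=b_i\in\{1,\dots,5\}$, which encodes the satisfying input. Put $a_{jk}=\lambda_{jk}/b_{i_{jk}}$, so that $1/5\le|a_{jk}|\le2$. We have $2\le K\le n$, and $n$ is linear in the size of the circuit.

### 6.2. Two locally stationary models

**Example 1.** Take an integer $M\ge4n$ and set
$$v=M^{-2s},\qquad w=\frac1{8KM^{2s+1}},\qquad \nu=v^{s+1/2}=(8Kw)^s.$$
Divide $[0,1/4]$ into periods of length $2Kw$. Divide the first half of each period into $K$ cells of length $w$, numbered from $0$. Let $I_i$ be the union of the cells numbered $i$, and $I_i^\circ$ the union of their middle fifths. Let $Z'$ be the union of the second halves, and put $Z=[1/4,1/2]$.

Put $u_*=1-nv\ge3/4$. Divide $[u_*,1]$ into $n$ slots of length $v$, and let $U_j$ be the middle fifth of slot $j$.

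Fix $C^s$ piecewise polynomials $\phi,\bar\alpha:[0,1]\to[0,1]$ with rational knots and coefficients. We require $\phi=1$ on $[2/5,3/5]$ and $\phi=0$ outside $[1/5,4/5]$. We require $\bar\alpha=1$ on $[0,1/4]$ and $\bar\alpha=0$ on $[1/2,1]$. Let $\phi_j$ be the copy of $\phi$ on slot $j$, and $\chi_i$ the sum of its copies on the cells of $I_i$. Before normalization, the components are $\alpha_0=0$ and, for $k=1,2$,
$$\alpha_k=\bar\alpha+v^s\sum_ja_{jk}\phi_j,\qquad \beta_k(x)=\beta(x)=(x-\tfrac12)_+^s+w^s\sum_ib_i\chi_i(x).$$

For the design, let $h(u)=\min\{1,\frac12+(u_*-u)_+\}$. Define shifts $y_k(u)$ and $y_k'(u)$ that vanish on $[0,u_*]$. During the first fifth of slot $j$ they move linearly to $i_{jk}w$ and $l_{jk}w$ respectively, and they stay there for the rest of the slot. At time $u$, the first two covariates follow a mixture of the uniform laws on seven sets:
$$[\tfrac14,h(u)]\times Z,\qquad Z\times[\tfrac14,h(u)],\qquad Z'\times Z,\qquad Z\times Z',$$
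$$(I_0+y_1(u))\times Z,\qquad Z\times(I_0+y_2(u)),\qquad (I_0^\circ+y_1'(u))\times(I_0^\circ+y_2'(u)).$$
The last three have weight $1/(6K^2)$ each, and the first four share the remainder equally. Any further covariates are independent and uniform, with $\alpha_k=1$ and $\beta_k(x)=x-1/2$. Observations are independent, and errors are standard normal.

The density is bounded by an absolute constant, since $|I_0|=1/(8K)$ and $|I_0^\circ|=1/(40K)$. The shifts have speed at most $5Kw/v\le1$, and $h$ is 1-Lipschitz. For each $t$, draw the mixture label and the relative position in the set once, and use them for all $u$. This defines $\mathbf X_t(u)$ with
$$|\mathbf X_t(u)-\mathbf X_t(u')|\le2|u-u'|.$$
Put $\mathbf X_{t,T}=\mathbf X_t(t/T)$. All derivatives of the components up to order $s$ are bounded independently of the circuit. So (B1)–(B5) hold after normalization, for $L\ge L_0(p,s)$.

*The law of the data can be written down without solving the circuit.* For $u\le u_*$, the only $b_i$ that enters is $b_0=1$. In slot $j$, the sum $\alpha_1\beta_1+\alpha_2\beta_2$ vanishes on the first four sets. On the last three it equals $v^sw^s\phi_j(u)$ times, respectively,
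$$\lambda_{j1}\chi_{i_{j1}}(x_1),\qquad \lambda_{j2}\chi_{i_{j2}}(x_2),\qquad c_j.\tag{3}$$

**Example 2.** Let $p\ge3$ and fix an input wire $q$. Let $j_*$ index the equation $b_{1q}-b_{2q}=0$, so that $a_{j_*1}=1$. Change the third term of Example 1 as follows. Let $\beta_3$ be a fixed rational piecewise polynomial with $s$ bounded derivatives, equal to $(x-\frac12)_+^s$ on $[0,3/4]$ and to $1$ on $[7/8,1]$. Put
$$\alpha_3=1-v^sw^s(b_q-1)\phi_{j_*}.$$
In the seven mixture components, let $x_3$ be independent and uniform on $[0,h(u)]$. Add an eighth set
$$(I_0^\circ+y''(u))\times Z\times[7/8,1],$$
whose weight $1/(6K^2)$ is taken equally from the first four. The shift $y''$ is defined like $y_1$, except that its target in slot $j_*$ is $qw$.

Assumptions (B1)–(B5) hold as before, and the law of the data is again known. On the first seven sets the third term equals $\beta_3(x_3)$. On the eighth, the first three terms sum to $1+w^s\bar\alpha(u)$ for $u\le u_*$. They sum to $1+v^sw^s\lambda_{j1}\phi_j(u)$ in every slot $j$, including $j_*$. Yet $\alpha_3$ is constant exactly when $z_q=0$.

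## Appendix

### A.1. Assumption Sets

For an integer $s\ge1$, let $\mathcal H(L)$ consist of the functions $g$ on $[0,1]$ with $g^{(s-1)}$ Lipschitz and $\|g^{(j)}\|_\infty\le L$ for $0\le j\le s$. One positive integer $L$ serves for all the following bounds.

- **(B1)** For each $u$ there is a strictly stationary process $\mathbf X_t(u)$ in $[0,1]^p$ such that $|\mathbf X_{t,T}-\mathbf X_t(u)|\le(|t/T-u|+1/T)U_{t,T}(u)$, where $EU_{t,T}^2(u)\le L$.
- **(B2)** $\mathbf X_t(u)$ has a density $f_u(\mathbf x)\le L$, jointly measurable in $(u,\mathbf x)$.
- **(B3)** The $\varepsilon_t$ are i.i.d., centered and independent of the covariates. Also $E\exp(\varepsilon_t^2/L)\le2$ and $0\le\sigma\le L$.
- **(B4)** The strong mixing coefficient of $\{\mathbf X_{t,T}\}$ at lag $k$ is at most $Le^{-k/L}$.
- **(B5)** The normalized parameter $\theta$ lies in $\mathcal H(L)^{2p+1}$, and $\|\beta_k\|\ge1/L$ for every $k$.

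**Remark 4.** Assumptions (B1) and (B4) follow from (A1) and (A4) of [7]. Assumption (B2) is the upper half of their (A2).

### A.2. Proofs for Main Theorems

Write $\epsilon=\epsilon_T$ and $\xi=Y-m$. Note that $T\epsilon^2=\epsilon^{-1/s}\asymp N^2$. Constants $C$ depend only on the class constants, and $T$ is large.

Let $\Pi$ be the $L_2$ projection onto $V$. It is bounded in the supremum norm, and Taylor's formula gives
$$\|g-\Pi g\|_\infty\le CN^{-s}\le C\epsilon^{1/2}\qquad\text{for }g\in\mathcal H(2L).$$
A *segment* is an interval $J=(t_1/T,t_2/T]$ with integers $t_1<t_2$. Let $\mathcal F$ consist of the sums of at most $4p+2$ products $a(u)b(x_k)$ with factors in $\mathcal H(2L)\cup\Pi\mathcal H(2L)$.

**Lemma 1.** *(i) $\mathcal S\subset\mathcal H(L)$, and some $\theta^\circ\in\Theta$ is within $C/T$ of $\theta$ in the supremum norm.*

*(ii) $\operatorname{err}(\theta')\le C\|m_{\theta'}-m\|$ for every $\theta'$.*

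*Proof.* (i) The $j$th derivative of a uniform spline is a convex combination of the $j$th coefficient differences, multiplied by $T^j$. This gives the inclusion. For $g\in\mathcal H(L)$, the coefficients $g(i/(T+s))$, $0\le i<T+s$, satisfy the constraints. Each differs from $g$ by at most $C/T$ on the support of its B-spline.

(ii) Normalize $\theta'$, choosing signs so that $c_k=\langle\alpha_k',\alpha_k\rangle\ge0$. By orthogonality,
$$\|m_{\theta'}-m\|^2=\|\alpha_0'-\alpha_0\|^2+\sum_k\big\{\|\beta_k'-c_k\beta_k\|^2+(1-c_k^2)\|\beta_k\|^2\big\}.$$
Now use $\|\alpha_k'-\alpha_k\|^2\le2(1-c_k^2)$, $(1-c_k)^2\le1-c_k^2$ and (B5). ∎

**Lemma 2.** *Under (B1)–(B4), the following hold simultaneously with high probability.*

*(i) For all $g\in\mathcal F$ and all segments $J$, $|\langle\xi,1_Jg\rangle_T|\le C\epsilon(\|1_Jg\|_T+\epsilon)$.*

*(ii) For all $k$ and all $g(u,x_k)\in V\otimes V$, $\|g\|_T\le C\|g\|$ and $|\langle\xi,g\rangle_T|\le C\epsilon\|g\|$.*

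*(iii) For all $g\in\mathcal M-\mathcal M$ and all segments $J$,*
$$\|1_Jg\|_f\le C\big\{\|1_Jg\|_T+\epsilon+\epsilon\|g\|_\infty\sqrt{\log T}\big\},$$
*and the same holds with $\|\cdot\|_f$ and $\|\cdot\|_T$ exchanged.*

*Proof.* (i) By [9], the supremum-norm entropy of $\mathcal F$ at radius $\delta$ is at most $C\delta^{-1/s}$. Given the covariates, $\langle\xi,\cdot\rangle_T$ has sub-Gaussian increments for the metric $CT^{-1/2}\|\cdot\|_T$. Dudley's tail bound [15, Theorem 8.1.6] gives
$$\sup_{\|1_Jg\|_T\le\delta}|\langle\xi,1_Jg\rangle_T|\le CT^{-1/2}\big(\delta^{1-1/(2s)}+x\delta\big)$$
with probability at least $1-2e^{-x^2}$. For $x=\sqrt T\epsilon$ and $\delta\ge\epsilon$, the right side is at most $C\epsilon\delta$. Take a union over segments and over $O(\log T)$ dyadic values of $\delta$.

(ii) By (B1) and (B2), the $k$th covariate falls in a given cell of length $1/N$ with probability at most $3L/N+LN^2/T^2\le C/N$. So the number of sample points in a cell of the $N\times N$ grid has mean at most $CT/N^2$. By (B4) its variance is at most $CT/N$. Chebyshev's inequality shows that all counts are at most $CT/N^2$, except with probability $CN^5/T\to0$.

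On each cell, $\sup g^2\le CN^2\int_{\rm cell}g^2$. This proves the first bound. The second follows from the sub-Gaussian tail bound on a $1/2$-net of the unit sphere of $V\otimes V$, whose dimension is $(sN)^2\le CT\epsilon^2$.

(iii) Round $\mathbf X_{t,T}$ to a point $\tilde{\mathbf X}_t$ of $T^{-1}\mathbb Z^p$, and put $S=T^{-1}\sum_{t/T\in J}g^2(t/T,\tilde{\mathbf X}_t)$. Since $g$ is Lipschitz, $\|1_Jg\|_T$ is within $C/T$ of $S^{1/2}$. By (B1), $\|1_Jg\|_f$ is within $C/T$ of $(ES)^{1/2}$.

Split the times into residue classes modulo $d=\lceil C\log T\rceil$. Each $\tilde{\mathbf X}_t$ takes at most $(T+1)^p$ values. Summing the mixing bound over these values, and then over times, shows that the law of each class is within
$$T(T+1)^pLe^{-d/L}\le1/T$$
of the product of its marginals in total variation.

Under the product law, Bernstein's inequality bounds the contribution $S_j$ of class $j$ by
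$$|S_j-ES_j|\le\tfrac12ES_j+C\|g\|_\infty^2x/T$$
with probability at least $1-2e^{-x}$. Take $x=CT\epsilon^2$, and take a union over segments and an $\epsilon$-net of $\mathcal M-\mathcal M$. Transfer the resulting event to the true law for each class, at a total cost of $d/T$. Summing over classes gives $|S-ES|\le\frac12ES+C\|g\|_\infty^2\epsilon^2\log T$ on the net. Approximation proves (iii). ∎

From now on we work on the event of Lemma 2, and record two consequences. First, expanding squares and using (i) shows that, for $m',m''\in\mathcal M$,
$$\|Y-m'\|_T\le\|Y-m''\|_T\ \Longrightarrow\ \|m'-m\|_T\le C(\|m''-m\|_T+\epsilon).\tag{A.1}$$
Second, under (S$_\gamma$), every $g=m'-m$ with $m'\in\mathcal M$ satisfies
$$\|g\|_f\le C(\|g\|_T+\epsilon),\qquad\|g\|\le C(\|g\|_T+\epsilon)^\gamma.\tag{A.2}$$
Indeed, if $\|g\|_f>\epsilon\log T$, the last term in (iii) is absorbed into the left side. Otherwise the Lipschitz property and (S$_\gamma$) give $\|g\|_\infty\le C\|g\|^{2/(p+3)}\le(\log T)^{-1/2}$.

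**Lemma 3.** *There are absolute constants $\eta_0,C>0$ with the following property. Suppose that $\eta\le\eta_0$ and that real numbers $a_{jk}',b_{ki}'$ satisfy, for all $j$ and $k$,*
$$|b_{k0}'-1|\le\eta,\qquad|a_{jk}'b_{k,i_{jk}}'-\lambda_{jk}|\le\eta,\qquad\Big|\sum_{k=1}^2a_{jk}'b_{k,l_{jk}}'-c_j\Big|\le\eta.$$
*Then $|b_{ki}'-b_i|\le C\eta$ and $|a_{jk}'-a_{jk}|\le C\eta$ for all indices.*

*Proof.* Every $b_{ki}'$ occurs as a denominator, so it is nonzero. Also $a_{jk}'=(1+O(\eta))\lambda_{jk}/b_{k,i_{jk}}'$. Hence $b'$ satisfies (2) with each term multiplied by $1+O(\eta)$ and the right side changed by $O(\eta)$.

The first pair of equations gives $b_{1i}'/b_{2i}'=1+O(\eta)$: use the linear equation if $|b_{2i}'|\ge1$, and the reciprocal equation otherwise. For a bit index, $b_{1i}'$ is then a root of an $O(\eta)$ perturbation of $x^2-3x+2$. So it is within $O(\eta)$ of $1$ or $2$. The first two equations of an AND gate put $b_{kg}'$ and $b_{kg'}'$ within $O(\eta)$ of the corresponding integer sums.

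Round all values. The remaining equations are linear with integer coefficients and hold up to $O(\eta)$, so they hold exactly. By uniqueness, the rounded values are the $b_i$. The bound on $a'$ follows. ∎

**Lemma 4.** *In either example, let $m'\in\mathcal M$, $d=\|m'-m\|$ and $e=\|m'-m\|_f$. There are constants $C$ and $B$, depending only on $p,s,L$, such that*

*(a) $d\le C(e^{1/2}+n^{s+1}\nu)$;*

*(b) $d\le n^Be/\nu$ whenever $e\le n^{-B}\nu^2$.*

*Proof.* Write $x\lesssim y$ for $x\le n^Cy$, with $C$ depending only on $p,s,L$. Since $d\le C$, we may assume that $e$ is below a small constant. We first treat Example 1 with $p=2$.

**Separation of the terms.** Subtract from $\beta_k'$ its mean over $Z$, adjusting $\alpha_0'$. Then
$$m'-m=F_0(u)+F_1(u,x_1)+F_2(u,x_2),$$
where $F_k=\alpha_k'\beta_k'-\alpha_k\beta$ has mean zero over $x_k\in Z$. The density is at least $1/C$ on the first four sets, and at least $1/(CK)$ on the others. Averaging over $Z\times Z$ gives $\|F_0\|\le Ce$. Averaging over one coordinate then gives
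$$\int_0^1\!\!\int_{[1/4,h(u)]\cup Z'}F_k^2\le Ce^2,\qquad\int_0^1\!\!\int_{I_0+y_k(u)}F_k^2\lesssim e^2.\tag{A.3}$$

Let $\bar a$ be the mean of $\alpha_k'$ on $[0,1/4]$. Averaging $F_k$ over these times gives $\|\bar a\beta_k'-\beta\|_{L_2[1/4,1]}\le Ce$, so $1/C\le|\bar a|\le L$. Rescale the two factors to make $\bar a=1$. Then $\delta\alpha=\alpha_k'-\alpha_k$ and $\delta\beta=\beta_k'-\beta$ lie in $\mathcal H(C)$, and the same averaging gives
$$\|\delta\beta\|_{L_2([1/4,1]\cup Z')}\le Ce,\qquad\|\delta\beta\|_{L_2(I_0)}\lesssim e.\tag{A.4}$$
We have $F_k=\delta\alpha\,\beta+\alpha_k'\,\delta\beta$, and $\int_{1/4}^{h(u)}\beta^2\ge(u_*-u)_+^{2s+1}/C$. Therefore
$$\int_0^{u_*}\delta\alpha(u)^2(u_*-u)^{2s+1}du\le Ce^2.\tag{A.5}$$

**Part (a).** Suppose $g\in\mathcal H(C)$, and $I'\subset I$ are intervals with $|I'|\ge|I|/3$. Taylor's formula and equivalence of norms on polynomials give
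$$\|g\|_{L_2(I)}\le C\big(\|g\|_{L_2(I')}+|I|^{s+1/2}\big).\tag{A.6}$$
Apply this to $\delta\beta$ on every period, with $I'$ its second half. Summing squares gives $\|\delta\beta\|\le C(e+\nu)$.

Next put $\tau=\max(nv,e^{1/(2s+1)})\le1/4$. Use (A.5) on $[0,u_*-\tau]$. Then use (A.6) with $I=[u_*-2\tau,1]$ and $I'=[u_*-2\tau,u_*-\tau]$. This yields
$$\|\delta\alpha\|\le C(e\tau^{-s-1/2}+\tau^{s+1/2})\le C(e^{1/2}+n^{s+1}\nu),$$
which proves (a).

**Part (b).** Let $v^sa_{jk}'$ be the mean of $\alpha_k'$ on $U_j$, and $w^sb_{ki}'$ the mean of $\beta_k'$ on $I_i^\circ$. Take three averages:

- $\delta\beta$ over $I_0^\circ$;
- $F_k$ over $U_j\times I_{i_{jk}}^\circ$;
- $F_1+F_2=m'-m-F_0$ over $U_j\times I_{l_{j1}}^\circ\times I_{l_{j2}}^\circ$.

By Cauchy–Schwarz, these give the three hypotheses of Lemma 3 with
$$\eta\lesssim e/(v^{s+1/2}w^s)\lesssim e/\nu^2.$$
For $B$ large the lemma applies. Hence $|a_{jk}'-a_{jk}|\lesssim e/\nu^2$ and $|a_{jk}'|\ge1/10$.

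Given $i$, choose $j$ with $i_{jk}=i$. Averaging $F_k$ over $U_j$ alone gives $\|a_{jk}'\beta_k'-a_{jk}\beta\|_{L_2(I_i)}\lesssim e/\nu$. Since $\|\beta\|_{L_2(I_i)}\le5\nu$, summing over $i$ and using (A.4) gives
$$\|\delta\beta\|\lesssim e/\nu.$$

Every $b_i$ is at least $1$, and the cells within a period are contiguous. Hence $\int_{I_0+y_k(u)}\beta^2\ge w^{2s}|I_0|/5\gtrsim\nu^2$ at every time $u$. For $B$ large, the same lower bound $\gtrsim\nu^2$ holds for $\beta_k'$. Now take $L_2$ norms over $\{(u,x):x\in I_0+y_k(u)\}$ in the identity
$$\delta\alpha\,\beta_k'=F_k-\alpha_k\,\delta\beta.$$
The first term on the right is $\lesssim e$ by (A.3). The second is $\lesssim e$ on $u\le u_*$ by (A.4). On $u>u_*$ it is at most $\|\alpha_k\|_{L_2[u_*,1]}\|\delta\beta\|\lesssim\nu\cdot e/\nu$. Thus $\|\delta\alpha\|\lesssim e/\nu$, which proves (b).

**Example 2 with $p=3$.** Center $\beta_3'$ on $Z$ as well, and define $F_3=\alpha_3'\beta_3'-\alpha_3\beta_3$. Averaging over $x_3\in Z$ in the first seven sets removes $F_3$. So all the bounds above hold for $F_0,F_1,F_2$.

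Averaging over $(x_1,x_2)\in Z\times Z$ gives $\int_0^1\int_0^{h(u)}F_3^2\le Ce^2$. After rescaling as before, $\|\delta\beta_3\|\le Ce$ and (A.5) holds for $\delta\alpha_3$. This gives (a). Under the hypothesis of (b), the eighth set gives
$$\|F_3\|_{L_2([0,1]\times[7/8,1])}\lesssim e+\|F_0\|+\|F_1\|+\|F_2\|\lesssim e/\nu.$$
Since $\beta_3=1$ there, $\|\delta\alpha_3\|\lesssim e/\nu$.

**Further covariates.** After centering, the errors in the terms with independent uniform covariates are orthogonal to the rest in both norms. They add the same quantity to $d^2$ and $e^2$, so both bounds persist. ∎

**Proof for Proposition 1.** Apply (A.1) with $m''=m_{\theta^\circ}$, and then (A.2) and Lemma 1(ii). ∎

**Proof for Theorem 1.** Call a node *good* if $\|\theta^\circ-\bar\theta\|\le\rho$. The root is good. We show that every good node which is not a leaf has a good child. Until the last step, constants do not depend on $D$.

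At a good node, let $\Delta=\theta^\circ-\bar\theta$ have components $(a_0,a_k,b_k)$. Put
$$\tilde\Delta=\tilde\theta-\bar\theta,\qquad r=m-\ell(\tilde\theta),\qquad W^2=\|r\|_T^2+\rho^2\|\tilde\Delta\|^2,\qquad\zeta=\epsilon^{1/2}\rho+\epsilon.$$
With $\Pi$ acting componentwise,
$$\ell(\theta^\circ)-\ell(\tilde\theta)=r-Q(\Pi\Delta)-z,\qquad z=Q(\Delta)-Q(\Pi\Delta)+m-m_{\theta^\circ}.$$
Both $r$ and $z$ lie in $\mathcal F$. Split every factor into its projection and a remainder of supremum norm at most $C\epsilon^{1/2}$. Lemma 2(ii) then gives
$$\|z\|_T\le C\zeta,\qquad\|Q(\tilde\Delta)\|_T\le C(\|\tilde\Delta\|^2+\epsilon).$$
Since $m_{\tilde\theta}-m=Q(\tilde\Delta)-r$, it follows that
$$\|m_{\tilde\theta}-m\|_T\le W+C(W^2/\rho^2+\epsilon).\tag{A.7}$$

**The optimality inequality.** The first-order condition of Step I, in the direction of $\theta^\circ$, is
$$\langle r+\xi,\ \ell(\theta^\circ)-\ell(\tilde\theta)\rangle_T\le\rho^2\langle\tilde\Delta,\Delta-\tilde\Delta\rangle.$$
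Rearrange, and bound $\langle r,z\rangle_T$, $\langle\xi,z\rangle_T$ and $\langle\xi,r\rangle_T$ by Cauchy–Schwarz and Lemma 2(i). We obtain
$$W^2\le\sum_kG_k(\Pi a_k,\Pi b_k)+\rho^2\langle\tilde\Delta,\Delta\rangle+C\zeta(W+\zeta).\tag{A.8}$$
By Lemma 2(ii), the Hilbert–Schmidt norm of $G_k$ satisfies
$$\|G_k\|_{HS}=\sup_{g\in V\otimes V,\ \|g\|=1}\langle r+\xi,g\rangle_T\le C(W+\epsilon).\tag{A.9}$$

**Existence of a good child.** Suppose $\rho^2\ge D\epsilon$, and put $\eta=D^{-1/2}$. Then $\zeta\le2\eta\rho^2$. Projection onto the convex set $\Theta$ does not increase the distance to $\theta^\circ$.

First suppose that $|\langle\psi,\Delta\rangle|\ge\rho/D$ for some $\psi\in\Psi$. Then one of the points $\bar\theta\pm(\rho/D)\psi$ is within
$$\rho\sqrt{1-D^{-2}}\le\Big(1-\frac1{2D^2}\Big)\rho$$
of $\theta^\circ$, and the corresponding child is good.

Otherwise, $|\langle\tilde\Delta,\Delta\rangle|\le\eta\rho\|\tilde\Delta\|$. Also, the projection of $\Pi a_k$ onto the $D$ leading singular functions has norm at most $\sqrt D\,\rho/D=\eta\rho$. The remaining singular values are at most $\eta\|G_k\|_{HS}$. Therefore
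$$|G_k(\Pi a_k,\Pi b_k)|\le2\eta\rho^2\|G_k\|_{HS}.$$
Now (A.8) and (A.9) give $W^2\le C\eta\rho^2(W+\eta\rho^2)$, so $W\le C\eta\rho^2$. By (A.7), $\|m_{\tilde\theta}-m\|_T\le C\eta\rho^2$.

Since $\gamma\ge1/2$ and $\rho$ is bounded, (A.2) gives $\|m_{\tilde\theta}-m\|\le C\eta^{1/2}\rho$. By Lemma 1, a normalized version of $\tilde\theta$ is within $C\eta^{1/2}\rho$ of $\theta^\circ$. Fix $D$ so that this is at most $\rho/2$. The corresponding child is good.

**Conclusion.** There is a good leaf, and its radius satisfies $\rho^2\asymp\epsilon$. At this leaf, (A.8), (A.9) and Cauchy–Schwarz give $W^2\le C\epsilon(W+\epsilon)$. So $\|m_{\tilde\theta}-m\|_T\le C\epsilon$ by (A.7). The bound for $\hat\theta$ follows from (A.1), (A.2) and Lemma 1(ii).

Finite precision does not affect the argument. Rounding the data to within $T^{-2}$ preserves Lemma 2 up to constants. A singular value decomposition with inverse-polynomial relative error changes only the constant in the bound on $G_k(\Pi a_k,\Pi b_k)$. The polytope $\Theta$ contains a coefficient cube of side $T^{-s}/C$ around zero. So each center can be shrunk and rounded to $O(\log T)$ digits inside $\Theta$, moving it by $O(1/T)$. Each good child was found with slack at least $\rho/(4D^2)$, which is larger. The running time is therefore polynomial, as counted in Section 4. ∎

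**Proof for Theorem 2.** In Example 1, let $M$ be a fixed power of $n$ so large that $\nu^{1-2\gamma}\le n^{-s-1-B}$. This is possible because $\gamma<1/2$.

We check (S$_\gamma$). If $e\le n^{-2B}\nu^2$, Lemma 4(b) gives $d\le e^{1/2}$. Otherwise
$$e^\gamma\ge n^{-B}\nu^{2\gamma}\ge n^{s+1}\nu,$$
and Lemma 4(a) applies. Since $e$ is bounded, both cases give $d\le\Lambda_0e^\gamma$, with $\Lambda_0$ independent of the circuit and of $\gamma$.

Lemma 4(b) and the bound $d\le C$ also give $d\le Cn^B\nu^{-2}e$ for every $e$. So (1) holds when $T$ is a sufficiently large fixed power of $n$. The model then belongs to $\mathcal P_T(\gamma,\kappa)$.

The design and the formulas (3) depend only on the circuit. They involve only rational intervals, rational piecewise polynomials and Gaussian noise. Hence the sample, at the precision the estimator reads, can be simulated in polynomial time to within $1/100$ in total variation.

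Write $[g]_A$ for the mean of $g$ on $A$. Let $j$ index the equation $1/b_{1i}-1/b_{2i}=0$. Then
$$b_i=\frac{[\beta_1]_{I_i^\circ}-[\beta_1]_Z}{[\beta_1]_{I_0^\circ}-[\beta_1]_Z}=v^s\,\frac{[\alpha_1]_{[0,1/4]}}{[\alpha_1]_{U_j}}.$$
Both ratios are unchanged by normalization and sign. Their denominators, in absolute value, and the measures of the sets are at least $n^{-C}$. Increase the power defining $T$ if necessary. An estimate of either function with error $T^{-\kappa}$ then determines every $b_i$ by rounding.

We have found the satisfying input in randomized polynomial time, with probability above $1/2$. By the Valiant–Vazirani theorem [14], such an algorithm for all circuits with exactly one satisfying input implies NP = RP. ∎

**Proof for Theorem 3.** We combine the segmentation of [7] with a barycentric spanner [1]. Split time into $N$ segments of nearly equal length. Enumerate all choices of $p+1$ segments $J_0,\dots,J_p$, with repetition, and of vectors $c^{(0)},\dots,c^{(p)}\in(N^{-1}\mathbb Z\cap[-L,L])^{p+1}$. For each choice, minimize
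$$\sum_i\|1_{J_i}(Y-g_i)\|_T^2,\qquad g_i=c_0^{(i)}+\sum_kc_k^{(i)}\beta_k'(x_k),$$
over $\beta'\in\mathcal S^p$. Then minimize $\|Y-m_{(\alpha',\beta')}\|_T$ over $\alpha'\in\mathcal S^{p+1}$. Return the best fit. This takes polynomially many convex quadratic programs.

Let $\alpha(u)=(\alpha_0(u),\dots,\alpha_p(u))$. Among these vectors, choose a basis of their span with maximal volume. Pad it by repetition to $\alpha(u_0),\dots,\alpha(u_p)$. By Cramer's rule, every $\alpha(u)$ is a combination of these with coefficients in $[-1,1]$.

Consider the choice in which the closure of $J_i$ contains $u_i$ and $c^{(i)}$ is nearest to $\alpha(u_i)$. The candidate $\beta'=\beta^\circ$ has $\|1_{J_i}(g_i-m)\|_T\le CN^{-3/2}$. Since $\epsilon\le CN^{-2}$, Lemma 2(i) gives the same bound for the minimizer, as in (A.1). Lemma 2(iii) transfers it to $\|\cdot\|_f$. Hence
$$\Big\|\sum_k\alpha_k(u)(\beta_k'-\beta_k)\Big\|_{L_2(f)}\le C/N$$
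at $u=u_0,\dots,u_p$.

Because the density $f$ is the same at all times, linearity extends this bound to every $u$. Thus $\|m_{(\alpha^\circ,\beta')}-m\|_f\le C/N$. By Lemma 2(iii), the same holds in $\|\cdot\|_T$. Finally, (A.1), (A.2) and Lemma 1(ii) give error $CN^{-\gamma}$ for the returned fit. ∎

**Proof for Theorem 4.** The estimated distances differ from $\omega_k$ and $\omega_k'$ by at most the error of the estimate. So (i) follows from Theorem 1. The first claim of (ii) follows from Proposition 1 and (1), because $T^\kappa\epsilon_T=o(T^{-\kappa})$.

For the second claim, use Example 2, with $M$ and $T$ chosen as in the proof of Theorem 2. By Lemma 4 the model lies in $\mathcal P_T(\gamma,\kappa)$, and its sample can be simulated from the circuit. If $z_q=0$, then $\omega_3=0$. If $z_q=1$, then
$$\omega_3\ge v^{s+1/2}w^s/C\ge T^{-\kappa}$$
when $T$ is a large enough power of $n$.

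Run the supposed test on $O(\log n)$ independent simulated samples for each input wire $q$, and take majorities. This recovers the satisfying input with probability above $1/2$. By [14], NP = RP. ∎
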